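\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\rhom}{\rho_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{PER-ETD via Moving Averages:\\ A Short Proof of Polynomial Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodically restarted emphatic temporal difference learning (PER-ETD) evaluates a policy from off-policy data with linear function approximation. \citet{guan} proved that it reaches the fixed point of ETD with polynomially many samples. Their proof is a long computation of conditional moments of the traces, done once for PER-ETD(0) and again for PER-ETD($\lambda$). We give a short, self-contained proof of both results at once. It rests on one identity: the emphatic eligibility trace is obtained from the follow-on trace by multiplying each of its terms by a moving average of features. Such averages are bounded, so the bias and variance estimates take a few lines each and do not involve $\lambda$. The proof covers the original stepsizes, projection sets and period lengths. It also shows that the rates known for $\lambda=0$ hold for every $\lambda\in[0,1]$, and that a shorter period improves the exponent when the policy mismatch is large.
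\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton88} with linear function approximation converges when its data come from the policy being evaluated, but it may diverge when they come from another policy \citep{baird,tvr}. Emphatic TD (ETD) \citep{smw} restores stability by weighting the updates with a \emph{follow-on trace}. This trace contains products of importance ratios over the entire past, and its variance can grow exponentially with time.

To control this growth, \citet{guan} introduced PER-ETD, which resets the traces after each parameter update and runs them for $b$ steps before the next one. Their main theorem says that, with $T$ updates and $b$ of order $\log T$, the mean squared distance to the ETD fixed point decays polynomially in $T$. The reason is easy to state, since a bias that is exponentially small in $b$ is balanced against a variance that is at most exponentially large. The proof is much heavier. It tracks, state by state, the first and second moments of the follow-on trace and of the eligibility trace, as well as their mixed moment. It also gives a weaker bound for $\lambda>0$ than for $\lambda=0$. This suggests a question:

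\emph{Is there a direct proof of the polynomial efficiency of PER-ETD that needs no moment recursions and treats all values of $\lambda$ alike?}

This paper gives such a proof.

\subsection{Main Contributions}

We write the PER-ETD($\lambda$) update as a discounted sum of importance-weighted vectors of bounded norm, and the limiting ETD($\lambda$) operator as the same sum taken under the target policy (Lemma~\ref{lem:decomp}). Three facts follow directly. (a) The bias is bounded by comparing the two sums term by term. (b) The variance is bounded using only the mean and the maximum of each scalar weight. (c) The limiting operator is strongly monotone, by a summation by parts along each path. One telescoping sum then finishes the proof. The only results used without proof are the convergence theorem for finite Markov chains and the nonexpansiveness of Euclidean projection.

The resulting Theorem~\ref{thm:main} contains Theorems~1 and~2 of \citet{guan}, and the argument gives two improvements at no extra cost. First, the rates of PER-ETD(0) hold for all $\lambda$. In particular, PER-ETD($\lambda$) has the rate $\tilde\Oc(1/T)$ whenever $\gamma^2\rhom\le1$, where $\gamma$ is the discount factor and $\rhom$ the largest importance ratio. The earlier bound gave this only for $\rhom=1$. Second, the bias enters through its square, which permits a shorter period and a better exponent when $\gamma^2\rhom>1$ (Corollary~\ref{cor:short}).

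\subsection{Related Works}

\textbf{TD learning and stochastic approximation:} Finite-time bounds for projected on-policy TD were obtained by \citet{brs}. The last step of our proof is standard. The weighted telescoping sum is that of \citet{lsb}, and error floors quadratic in the bias are familiar from biased gradient methods; see, e.g., \citet{as}.

\textbf{Emphatic TD learning:} Building on \citet{psd}, \citet{smw} explained the follow-on trace by imagining that an excursion of the target policy starts at every time step. Our decomposition follows their picture and adds that each excursion carries a moving average of features. We are not aware of an earlier statement in this form. Positive definiteness of the ETD matrix is also due to \citet{smw}, who used diagonal dominance; we reprove it to keep the paper self-contained. \citet{hallak} proved a related contraction property, and bounded the variance of the follow-on trace under a spectral condition implied by $\gamma^2\rhom<1$. Almost sure convergence of ETD was proved by \citet{yu}, who used unrolled and truncated traces, and that analysis was simplified by \citet{lcz}. \citet{zw} gave a finite-sample bound for ETD(0) with a fixed truncation length, whose limit depends on that length.

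\textbf{Comparison to the original proof:} The closest work is \citet{guan}, which contains the only proof of the theorem known to us. The algorithm, the theorem and the plan of balancing bias against variance are theirs. Their argument has eight supporting lemmas and four propositions, solves five recursions indexed by the state, and quotes positive definiteness from the literature. Ours has two lemmas and two propositions, positive definiteness included. The five recursions, the matrix trace inequalities, the case distinctions in the variance proofs, the Lipschitz lemma and the three-point lemma are no longer needed.

\section{Background and Preliminaries}

\subsection{Markov Decision Process}

Let $(\Sc,\Ac,r,\mathsf P,\gamma)$ be a Markov decision process with finitely many states and actions, rewards $|r(s,a)|\le r_{\max}$, transition kernel $\mathsf P$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ has transition matrix $P_\pi(s,s')=\sum_a\pi(a|s)\mathsf P(s'|s,a)$ and reward vector $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$. Its value function is approximated by $\Phi\theta$ with $\theta\in\R^d$. The matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank, and $B_\phi=\max_s\|\phi(s)\|$.

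\subsection{Emphatic TD Learning for Off-policy Evaluation}

The target policy $\pi$ is evaluated from a path $s_0,a_0,s_1,a_1,\dots$ of a behavior policy $\mu$, whose stationary distribution is $d_\mu$. Let $\rho(s,a)=\pi(a|s)/\mu(a|s)$, with $0/0=0$. Along any path we write $\phi_n=\phi(s_n)$, $\rho_n=\rho(s_n,a_n)$ and
\[
\delta_n(\theta)=(\phi_n-\gamma\phi_{n+1})^\top\theta-r(s_n,a_n).
\]
Fix $\lambda\in[0,1]$. The follow-on and eligibility traces start from $F_0=1$ and $e_0=\phi_0$, and obey
\begin{equation}\label{eq:traces}
F_n=\gamma\rho_{n-1}F_{n-1}+1,\qquad
e_n=\gamma\lambda\rho_{n-1}e_{n-1}+\bigl(\lambda+(1-\lambda)F_n\bigr)\phi_n .
\end{equation}
The fixed point $\theta^*$ of ETD($\lambda$) is the zero of the affine operator
\begin{equation}\label{eq:T}
\Tc(\theta)=\Phi^\top \mathrm{diag}(m)\,(I-\gamma\lambda P_\pi)^{-1}\bigl((I-\gamma P_\pi)\Phi\theta-r_\pi\bigr),
\end{equation}
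where $m=\lambda d_\mu+(1-\lambda)f$ and $f^\top=\sum_{j\ge0}\gamma^jd_\mu^\top P_\pi^j$. We denote the linear part of $\Tc$ by $A$. Lemma~\ref{lem:mono} shows that $\theta^*$ exists and is unique.

\subsection{Notations}

The norm $\|\cdot\|$ is Euclidean, and dependence on $\lambda$ is suppressed. We put $\rho_{j:n}=\rho_j\cdots\rho_n$, with empty products and $0^0$ equal to $1$. Let
\[
\rhom=\max_{s,a}\rho(s,a)\ge1,\qquad q=\gamma^2\rhom .
\]
The expectations $\E^\mu_s$ and $\E^\pi_s$ refer to paths of $\mu$ and $\pi$ started at $s$, and $\E^\pi_{d_\mu}$ to paths of $\pi$ with $s_0\sim d_\mu$. Constants in $\Oc(\cdot)$ are independent of $T$ and $b$, and $\tilde\Oc(\cdot)$ also hides logarithmic factors.

\section{PER-ETD Algorithms and Their Decomposition}

Algorithm~\ref{alg} is PER-ETD($\lambda$) of \citet{guan}. For $\lambda=0$ we have $e_b=F_b\phi_b$, and it becomes their PER-ETD(0). Here $\Pi_\Theta$ is the Euclidean projection onto a compact convex set $\Theta$. A run uses $T(b+1)$ consecutive transitions of a single behavior path.

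\begin{algorithm}[ht]
\caption{PER-ETD($\lambda$) \citep{guan}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, period length $b$, stepsizes $\eta_t$, and $\theta_0\in\Theta$.
\FOR{$t=0,\dots,T-1$}
\STATE Take the next $b+1$ transitions and relabel them $s_0,a_0,\dots,s_b,a_b,s_{b+1}$.
\STATE Compute $e_b$ from \eqref{eq:traces}, starting afresh with $F_0=1$ and $e_0=\phi_0$.
\STATE Set $\theta_{t+1}=\Pi_\Theta\bigl(\theta_t-\eta_t\widehat\Tc(\theta_t)\bigr)$, where $\widehat\Tc(\theta)=\rho_b\,e_b\,\delta_b(\theta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Moving averages:} For each starting time $j$, define
\begin{equation}\label{eq:psi}
\psi_{j,j}=\phi_j,\qquad \psi_{j,n}=\lambda\psi_{j,n-1}+(1-\lambda)\phi_n\quad(n>j).
\end{equation}
Each $\psi_{j,n}$ is a convex combination of features, so $\|\psi_{j,n}\|\le B_\phi$. With $B_\theta=\max_{\theta\in\Theta}\|\theta\|$, this gives
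\begin{equation}\label{eq:G}
\|\psi_{j,n}\,\delta_n(\theta)\|\le G:=B_\phi\bigl((1+\gamma)B_\phi B_\theta+r_{\max}\bigr)\qquad\text{for all }\theta\in\Theta .
\end{equation}
The sampled operator and the limiting operator are both built from these bounded vectors.

\begin{lemma}[Decomposition]\label{lem:decomp}
For every $\theta\in\R^d$,
\begin{equation}\label{eq:decomp}
\widehat\Tc(\theta)=\sum_{k=0}^{b}\gamma^k\rho_{b-k:b}\,\psi_{b-k,b}\,\delta_b(\theta),
\qquad
\Tc(\theta)=\sum_{k=0}^{\infty}\gamma^k\,\E^\pi_{d_\mu}\bigl[\psi_{0,k}\,\delta_k(\theta)\bigr].
\end{equation}
\end{lemma}

In each sum, the $k$th term belongs to an excursion of the target policy that began $k$ steps earlier.

\section{Finite-Time Analysis of PER-ETD Algorithms}

\subsection{Technical Assumptions}

The following assumptions are in force throughout.

\begin{assumption}[Coverage]\label{as:cover}
If $\pi(a|s)>0$, then $\mu(a|s)>0$.
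\end{assumption}

\begin{assumption}[Ergodicity]\label{as:erg}
The matrix $P_\mu$ is irreducible and aperiodic.
\end{assumption}

Assumption~\ref{as:cover} gives $\mu(a|s)\rho(s,a)=\pi(a|s)$. Multiplying along a path shows that, for every function $g$ of $(s_0,a_0,\dots,a_k,s_{k+1})$,
\begin{equation}\label{eq:is}
\E^\mu_s[\rho_{0:k}\,g]=\E^\pi_s[g].
\end{equation}
Under Assumption~\ref{as:erg}, $d_\mu$ is unique and positive, and the convergence theorem \citep[Theorem~4.9]{lp} provides $C_M>0$ and $\chi\in(0,1)$ such that
\begin{equation}\label{eq:mix}
\|P_\mu^n(s,\cdot)-d_\mu\|_1\le C_M\chi^n\qquad\text{for all }s\in\Sc,\ n\ge0 .
\end{equation}
We fix any such pair and set $\xi=\max\{\gamma,\chi\}$.

\citet{guan} word their assumption as ``irreducible and recurrent'' and then invoke \eqref{eq:mix}. Their period lengths and exponents are defined through $\chi$, which exists only for aperiodic chains. Assumption~\ref{as:erg} is thus the hypothesis of their theorems, made explicit.

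\subsection{Finite-time Analysis of PER-ETD($\lambda$) for All $\lambda\in[0,1]$}

The decomposition yields the three estimates that we need. The first concerns the limiting operator.

\begin{lemma}[Strong monotonicity]\label{lem:mono}
There is $\kappa>0$ such that $x^\top Ax\ge\kappa\|x\|^2$ for all $x\in\R^d$. Hence $\Tc$ has a unique zero $\theta^*$. For any such $\kappa$,
\[
\|\theta^*\|\le\frac{B_\phi r_{\max}}{(1-\gamma)\kappa}.
\]
\end{lemma}

The other two concern a single period with an arbitrary initial state.

\begin{proposition}[Bias bound]\label{prop:bias}
For all $s\in\Sc$ and $\theta\in\Theta$,
\[
\bigl\|\E^\mu_s[\widehat\Tc(\theta)]-\Tc(\theta)\bigr\|\le\beta_b:=G\Bigl(C_M(b+1)+\frac1{1-\gamma}\Bigr)\xi^b .
\]
\end{proposition}

\begin{proposition}[Variance bound]\label{prop:var}
For all $s\in\Sc$ and $\theta\in\Theta$,
\[
\E^\mu_s\|\widehat\Tc(\theta)\|^2\le\sigma_b^2:=\frac{2G^2\rhom}{1-\gamma}\sum_{k=0}^bq^k .
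\]
\end{proposition}

Thus $\sigma_b^2$ has order $1$, $b+1$ or $q^b$ according as $q<1$, $q=1$ or $q>1$. \citet{guan} obtained these orders for $\lambda=0$, and the bound $\Oc(\rhom^b)$ for general $\lambda$.

To state the rates, define for $R\ge1$
\[
b_T(R)=\frac{\log T}{\log R+\log(1/\xi)},\qquad \alpha(R)=\frac1{1+\log_{1/\xi}R}.
\]

\begin{theorem}\label{thm:main}
Let $\lambda\in[0,1]$, let $\kappa$ be any constant as in Lemma~\ref{lem:mono}, and let $\Theta$ contain $\theta^*$. Run Algorithm~\ref{alg} with $\eta_t=\frac{2}{\kappa(t+t_0)}$, where $t_0\ge2$. Then, for all integers $b\ge0$ and $T\ge1$,
\begin{equation}\label{eq:main}
\E\|\theta_T-\theta^*\|^2\le\frac{t_0^2\|\theta_0-\theta^*\|^2}{T^2}
+\underbrace{\frac{4\sigma_b^2}{\kappa^2T}}_{\text{variance}}
+\underbrace{\frac{\beta_b^2}{\kappa^2}}_{\text{bias}} .
\end{equation}
In particular, this mean squared error has the following rates.
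\begin{enumerate}[(a)]
\item If $q\le1$ and $b=b_T(1)+\Oc(1)$, it is $\Oc(1/T)$ for $q<1$ and $\Oc(\log T/T)$ for $q=1$.
\item If $q>1$ and $b=b_T(q)+\Oc(1)$, it is $\Oc(T^{-\alpha(q)})$.
\item For any $q$, if $b=b_T(\rhom)+\Oc(1)$, it is $\Oc(T^{-\alpha(\rhom)})$.
\end{enumerate}
Mean squared error $\epsilon$ is reached with $\tilde\Oc(\epsilon^{-1})$, $\tilde\Oc(\epsilon^{-1/\alpha(q)})$ and $\tilde\Oc(\epsilon^{-1/\alpha(\rhom)})$ samples, respectively.
\end{theorem}

Parts (a) and (b) with $\lambda=0$ give Theorem~1 of \citet{guan}, and part (c) gives their Theorem~2. Their exponents $a$ and $a_\lambda$ are $\alpha(q)$ and $\alpha(\rhom)$. Appendix~\ref{app:match} checks that their parameter choices satisfy our hypotheses.

\textbf{Bias and variance tradeoff:} The period in part (b) balances $q^b/T$ against $\xi^b$. The bias term of \eqref{eq:main} is only of order $(b+1)^2\xi^{2b}$, so a shorter period gives a better bound.

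\begin{corollary}\label{cor:short}
In the setting of Theorem~\ref{thm:main}, let $q>1$ and $b=\log T/\log(q/\xi^2)+\Oc(1)$. Then $\E\|\theta_T-\theta^*\|^2=\tilde\Oc(T^{-\alpha(\sqrt q)})$.
\end{corollary}

The exponent of $1/\epsilon$ in the sample complexity thus drops from $1+\log_{1/\xi}q$ to $1+\frac12\log_{1/\xi}q$. We do not claim that this exponent is optimal.

\section{Conclusion}

The emphatic eligibility trace is a sum of moving averages of features whose weights add up to the follow-on trace. This reduces the analysis of PER-ETD($\lambda$) to elementary estimates on products of importance ratios. A single short argument then proves both convergence theorems of \citet{guan}, and shows that the eligibility trace need not cost anything in the exponent of their bounds.

\appendix
\newpage
\section*{\LARGE Supplementary Materials}

\section{Supporting Lemmas}

All infinite series below have bounded terms with geometric weights. They may therefore be rearranged and exchanged with expectations.

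\subsection{Proof of Lemma~\ref{lem:decomp}}

We claim that
\begin{equation}\label{eq:unroll}
F_n=\sum_{j=0}^n\gamma^{n-j}\rho_{j:n-1},\qquad
e_n=\sum_{j=0}^n\gamma^{n-j}\rho_{j:n-1}\,\psi_{j,n}.
\end{equation}
The first formula is the recursion for $F_n$ unrolled. The second holds for $n=0$. For $n\ge1$, substituting the first recursion of \eqref{eq:traces} into the second gives
\[
e_n=\phi_n+\gamma\rho_{n-1}\bigl[\lambda e_{n-1}+(1-\lambda)F_{n-1}\phi_n\bigr].
\]
By induction and \eqref{eq:psi}, the bracket equals $\sum_{j<n}\gamma^{n-1-j}\rho_{j:n-2}\,\psi_{j,n}$. Since $\phi_n=\psi_{n,n}$, the claim follows. Taking $n=b$ and $k=b-j$, and multiplying by $\rho_b\delta_b(\theta)$, gives the formula for $\widehat\Tc$.

Next, unrolling \eqref{eq:psi} gives $\gamma^k\psi_{0,k}=\sum_{j=0}^kc_j(\gamma\lambda)^{k-j}\phi_j$, where $c_0=1$ and $c_j=(1-\lambda)\gamma^j$ for $j\ge1$. Let $z=(I-\gamma\lambda P_\pi)^{-1}((I-\gamma P_\pi)\Phi\theta-r_\pi)$, so that $z(s)=\E^\pi_s\sum_{i\ge0}(\gamma\lambda)^i\delta_i(\theta)$. By the Markov property at time $j$,
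\[
\sum_{k\ge0}\gamma^k\E^\pi_{d_\mu}[\psi_{0,k}\delta_k(\theta)]
=\sum_{j\ge0}c_j\,\E^\pi_{d_\mu}\Bigl[\phi_j\sum_{i\ge0}(\gamma\lambda)^i\delta_{j+i}(\theta)\Bigr]
=\sum_{j\ge0}c_j\,\E^\pi_{d_\mu}[\phi(s_j)z(s_j)].
\]
Since $\sum_jc_jd_\mu^\top P_\pi^j=m^\top$, the last sum is $\sum_sm(s)\phi(s)z(s)=\Tc(\theta)$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

Put $u_k=x^\top\psi_{0,k}$ and $v_k=x^\top\phi_k$, so that $u_0=v_0$. Lemma~\ref{lem:decomp}, applied to $Ax=\Tc(x)-\Tc(0)$, gives
\[
x^\top Ax=\E^\pi_{d_\mu}\sum_{k\ge0}\gamma^ku_k(v_k-\gamma v_{k+1})
=\E^\pi_{d_\mu}\Bigl[v_0^2+\sum_{k\ge1}\gamma^kv_k(u_k-u_{k-1})\Bigr].
\]
By \eqref{eq:psi}, $u_k$ lies between $u_{k-1}$ and $v_k$. Hence
\[
v_k(u_k-u_{k-1})\ge u_k(u_k-u_{k-1})\ge\tfrac12(u_k^2-u_{k-1}^2).
\]
Moreover, $\sum_{k\ge1}\gamma^k(u_k^2-u_{k-1}^2)=(1-\gamma)\sum_{k\ge1}\gamma^ku_k^2-\gamma u_0^2\ge-v_0^2$. Therefore
\[
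x^\top Ax\ge\tfrac12\sum_sd_\mu(s)\bigl(\phi(s)^\top x\bigr)^2 .
\]
The right side is positive definite because $d_\mu>0$ and $\Phi$ has full column rank. So $\kappa$ exists and $A$ is invertible. Finally, $\kappa\|\theta^*\|\le\|A\theta^*\|=\|\Tc(0)\|\le B_\phi r_{\max}/(1-\gamma)$, again by \eqref{eq:decomp}. \qed

\section{Proofs of Propositions and Theorem}

\subsection{Proof of Proposition~\ref{prop:bias}}

Let $h_k(s')=\E^\pi_{s'}[\psi_{0,k}\delta_k(\theta)]$, which has norm at most $G$ by \eqref{eq:G}. In the $k$th term of $\widehat\Tc$ in \eqref{eq:decomp}, apply the Markov property at time $b-k$ and then \eqref{eq:is}. The two sums become
\[
\E^\mu_s[\widehat\Tc(\theta)]=\sum_{k=0}^b\gamma^k\sum_{s'}P_\mu^{b-k}(s,s')h_k(s'),
\qquad
\Tc(\theta)=\sum_{k=0}^\infty\gamma^k\sum_{s'}d_\mu(s')h_k(s').
\]
By \eqref{eq:mix}, their difference has norm at most $G\bigl(C_M\sum_{k=0}^b\gamma^k\chi^{b-k}+\sum_{k>b}\gamma^k\bigr)\le\beta_b$. \qed

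\subsection{Proof of Proposition~\ref{prop:var}}

Let $W_k=\gamma^k\rho_{b-k:b}$. Then $0\le W_k\le\gamma^k\rhom^{k+1}$, and $\E^\mu_sW_k=\gamma^k$ by \eqref{eq:is} with $g=1$. By \eqref{eq:G} and \eqref{eq:decomp}, $\|\widehat\Tc(\theta)\|\le G\sum_{k=0}^bW_k$. In each product $W_kW_l$ with $k\le l$, bound the first factor by its maximum and take the mean of the second:
\[
\E^\mu_s\|\widehat\Tc(\theta)\|^2
\le2G^2\sum_{k=0}^b\sum_{l=k}^b\E^\mu_s[W_kW_l]
\le2G^2\sum_{k=0}^b\gamma^k\rhom^{k+1}\frac{\gamma^k}{1-\gamma}.
\]
The right side is $\sigma_b^2$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:short}}

Let $x_t=\theta_t-\theta^*$, and let $\Fc_t$ be the history up to and including the first state of period $t$. Given $\Fc_t$, the parameter $\theta_t\in\Theta$ is fixed and the period is a path of $\mu$ from that state. Both propositions therefore apply conditionally. The projection is nonexpansive and fixes $\theta^*$, and $\Tc(\theta_t)=Ax_t$. Hence
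\begin{align*}
\E\bigl[\|x_{t+1}\|^2\mid\Fc_t\bigr]
&\le\E\bigl[\|x_t-\eta_t\widehat\Tc(\theta_t)\|^2\mid\Fc_t\bigr]\\
&\overset{(i)}\le(1-2\kappa\eta_t)\|x_t\|^2+2\eta_t\beta_b\|x_t\|+\eta_t^2\sigma_b^2\\
&\overset{(ii)}\le(1-\kappa\eta_t)\|x_t\|^2+\eta_t\beta_b^2/\kappa+\eta_t^2\sigma_b^2,
\end{align*}
where $(i)$ uses Lemma~\ref{lem:mono} and the two propositions, and $(ii)$ uses $2\beta_b\|x_t\|\le\kappa\|x_t\|^2+\beta_b^2/\kappa$.

With $y_t=\E\|x_t\|^2-\beta_b^2/\kappa^2$, this gives $y_{t+1}\le(1-\kappa\eta_t)y_t+\eta_t^2\sigma_b^2$. Put $n=t+t_0$, so that $\kappa\eta_t=2/n$, and multiply by $n(n-1)$:
\[
n(n-1)\,y_{t+1}\le(n-1)(n-2)\,y_t+4\sigma_b^2/\kappa^2 .
\]
Summing over $t=0,\dots,T-1$, and using $t_0\ge2$ and $y_0\le\|x_0\|^2$, we obtain
\[
(T+t_0-1)(T+t_0-2)\,y_T\le t_0^2\|x_0\|^2+4T\sigma_b^2/\kappa^2 .
\]
The coefficient of $y_T$ is at least $T^2$ and the right side is nonnegative, which proves \eqref{eq:main}.

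For the rates, note that $\beta_b^2=\Oc((b+1)^2\xi^{2b})=\Oc(\xi^b)$. If $b=b_T(R)+\Oc(1)$, then both $\xi^b$ and $R^b/T$ are $\Oc(T^{-\alpha(R)})$. Take $R=1$, $R=q$ and $R=\rhom$ in (a), (b) and (c), respectively. Then $\sigma_b^2=\Oc(R^b)$, where in (c) we use $\sum_{k\le b}q^k\le\rhom^b/(1-\gamma^2)$. The one exception is (a) with $q=1$, where $\sigma_b^2=\Oc(\log T)$. Substituting into \eqref{eq:main} gives the three rates. The sample complexities follow from $T(b+1)=\Oc(T\log T)$.

For the period in Corollary~\ref{cor:short}, both $\xi^{2b}$ and $q^b/T$ are $\Oc(T^{-\alpha(\sqrt q)})$. So \eqref{eq:main} gives the bound $\Oc(T^{-\alpha(\sqrt q)}\log^2T)$. \qed

\subsection{Agreement with the Original Statements}\label{app:match}

The formal statements in \citet{guan} make the following choices, all covered by Theorem~\ref{thm:main}.

\textbf{Stepsize:} Their $\mu_0$ and $\mu_\lambda$ are strong monotonicity constants, that is, our $\kappa$. They use the same $\eta_t$ with $t_0=8\|A\|^2/\kappa^2$, which is at least $8$.

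\textbf{Projection set:} They start at $\theta_0=0$ and project onto the centered ball of radius $\|\Phi^\top\|r_{\max}/((1-\gamma)\kappa)$. Since $B_\phi\le\|\Phi^\top\|$, this ball contains $\theta^*$ by Lemma~\ref{lem:mono}.

\textbf{Period length:} They take $b=\max\{b_0,b_T(R)\}$ for a constant $b_0$, with $R=\max\{1,q\}$ for PER-ETD(0) and $R=\rhom$ for PER-ETD($\lambda$). Rounded to an integer, this is $b_T(R)+\Oc(1)$ whatever the value of $b_0$.

\textbf{Fixed point:} They introduce the vector $f$ in \eqref{eq:T} as $f(s')=d_\mu(s')\lim_n\E[F_n\mid s_n=s']$. This agrees with our series, as shown by \citet{smw}. Indeed, by \eqref{eq:unroll}, \eqref{eq:is} and \eqref{eq:mix},
\[
\E^\mu_s\bigl[F_n\mathbf 1\{s_n=s'\}\bigr]=\sum_{k=0}^n\gamma^k(P_\mu^{n-k}P_\pi^k)(s,s')\longrightarrow\sum_{k\ge0}\gamma^k(d_\mu^\top P_\pi^k)(s').
\]

\end{document}
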